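\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{procedure}{Algorithm}
\newcommand{\var}{\mathrm{VaR}}
\newcommand{\covar}{\mathrm{CoVaR}}
\newcommand{\coes}{\mathrm{CoES}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Nonparametric Inference for Extreme CoVaR and CoES\\ Conditional on a Zero-Probability Event}
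\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The CoVaR of Adrian and Brunnermeier is a quantile of one loss given that another loss equals its Value-at-Risk. Because this event has probability zero, extreme value methods have treated a different measure, defined by an exceedance. We develop inference for the original measure at levels beyond the range of an i.i.d.\ sample of size $n$. The basic assumption is that CoVaR, as a function of the tail probability $p$, is a power of $p$ up to a relative error $O(p^\rho)$. No copula model and no kernel smoothing are used. Under second-order and local density conditions, and a conditional second moment for CoES, a quantile regression in which each observation has its own quantile level gives asymptotically normal estimators of CoVaR and CoES. When a bound on the relative error is known, we construct a confidence bound for CoVaR that is valid in finite samples without any density condition, and we find the exact asymptotic limit on how tight a valid bound can be at regular laws. Under a non-degeneracy condition, the minimax error of log CoVaR for $p\le n^{-1/2}$ is of order $n^{-\rho/(2\rho+2)}\log(1/p)$, and not knowing $\rho$ replaces $n$ by $n/\log\log n$. Neither rate improves if the loss has a known Pareto law and the tail copula, whichever it is, is known too.
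\end{abstract}

\section{Introduction}

Systemic risk measures describe the losses of one part of a financial system when another part is in distress. Let $X$ be the loss of an institution and $Y$ the loss of the market; the roles may be exchanged. For a level $\tau\in(0,1)$, \cite{AB} define the Conditional Value-at-Risk by
\begin{equation}\label{eq:def}
\bP\big(X>\covar^{=}_{X|Y}(\tau)\,\big|\,Y=\var_Y(\tau)\big)=1-\tau .
\end{equation}
The Conditional Expected Shortfall $\coes^{=}_{X|Y}(\tau)$ is the mean of the same conditional law beyond this quantile. When $\tau$ is close to one, the conditioning value lies outside the data, the conditional quantile is itself extreme, and the conditioning event has probability zero.

The extreme value literature avoids the last difficulty by following \cite{GE}, who condition on $\{Y\ge\var_Y(\tau)\}$. We write $\covar^{\ge}_{X|Y}(\tau)$ for their measure. It is estimated semiparametrically by \cite{NZ} and \cite{NZZ}, and under asymptotic independence by \cite{Zhong} and \cite{WLL}. Our starting point is \cite{ZH}. They name the zero-probability event as an obstacle to inference on \eqref{eq:def}, turn to $\covar^{\ge}$, and extrapolate it nonparametrically from about $k^2/n$ joint exceedances among the $k$ largest of $n$ market losses.

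The exceedance version has merits of its own \citep{MS}, but it does not approximate \eqref{eq:def}. In the Pareto model of \cite{ZH} at $\tau=0.999$, the VaR of $X$ is $10$, the original CoVaR is $21.5$, and $\covar^{\ge}$ is $100$. Proposition~\ref{pro:structure} gives general conditions under which the ratio of the last two quantities is unbounded.

For the original measure, \cite{AB} use a linear quantile regression of $X$ on $Y$. \cite{HLH} obtain the rate $n^{-1/3}$ at a fixed level without a parametric model. Limits of conditional quantiles in copula models are studied by \cite{BC} and \cite{Jaworski}. Extremal quantile regression \citep{Chern,DGG} lets the quantile level tend to one but keeps the covariate bounded. \cite{BE} let the covariate leave the range of the data and extrapolate the conditional median by a fit on a transformed scale, which is the closest idea to ours. We know of no nonparametric limit theory, confidence bound or minimax result for \eqref{eq:def} at extreme levels.

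This paper supplies all three by treating \eqref{eq:def} as a curve in $\tau$. A single point of the curve refers to an event that is never observed. However, every observation has its own level $F_Y(Y)$, and it exceeds the curve at that level with conditional probability $1-F_Y(Y)$, whatever the dependence. The whole curve can therefore be fitted by one quantile regression whose level varies with the rank of $Y$. The $k$ largest market losses give about $k^2/(2n)$ exceedances, half as many as \cite{ZH} use for $\covar^{\ge}$.

We assume that the curve is a power of $p=1-\tau$ up to a relative error $O(p^\rho)$, which allows both tail dependence and tail independence. For i.i.d.\ data with continuous $F_Y$ we prove the following.
\begin{itemize}
\item Under second-order and local density conditions, the extrapolated CoVaR is asymptotically normal with an estimable variance. The same holds for CoES under an additional condition on the conditional tail (Theorem~\ref{th:clt}).
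\item Given a bound on the relative error, there is an upper confidence bound that is valid for every $n$ and all high levels at once. At regular laws we determine, with its constant, the best asymptotic tightness of any valid bound. Suitably tuned, our bound comes arbitrarily close to it (Theorem~\ref{th:ci}).
\item Under a non-degeneracy condition, the minimax rate for log CoVaR at $p\le n^{-1/2}$ is $n^{-\rho/(2\rho+2)}\log(1/p)$, and adapting to $\rho$ replaces $n$ by $n/\log\log n$. The lower bounds hold with a known Pareto law for $X$, a known law for $Y$ and any prescribed tail copula (Theorem~\ref{th:minimax}). Margins and tail copula, the usual ingredients for $\covar^{\ge}$, thus do not improve the worst-case rate for \eqref{eq:def}.
\end{itemize}

Section~\ref{sec:meth} contains the framework, the methods and the theorems. Section~\ref{sec:ex} checks the assumptions in standard models, and Section~\ref{sec:con} concludes. All proofs are in the supplementary material at the end.

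\section{Methodologies}\label{sec:meth}

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$. We assume throughout that $F_Y$ is continuous, so that $V=1-F_Y(Y)$ is uniform. Each law comes with a fixed version $S(x|v)$ of $\bP(X>x\,|\,V=v)$. Define
\[
q(v)=\inf\{x:S(x|v)\le v\},\qquad e(v)=q(v)+\frac1v\int_{q(v)}^\infty S(x|v)\,dx,\qquad h_v(z)=\frac{S(q(v)e^z|v)}{v}.
\]
Thus $q(v)=\covar^=_{X|Y}(1-v)$ and $e(v)=\coes^=_{X|Y}(1-v)$. We put $\log x=-\infty$ for $x\le0$. A \emph{line} is a function $\ell(v)=a+\xi\log(1/v)$, and $\xi$ is its slope. The standard normal distribution function is $\Phi$.

The target level is $1-p_n$, and $k=k(n)$ is an intermediate sequence. Each result below says which of the following conditions it uses.

\begin{assumption}\label{ass}~
\begin{enumerate}[label=(\alph*)]
\item For a line $\ell_0$ with slope $\xi$, some $\rho>0$ and some $\mu\in\mathbb R$, we have $\log q(v)=\ell_0(v)+(\mu+o(1))v^\rho$ as $v\to0$.
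\item For $(v,z)$ near $(0,0)$, $h_v(z)$ is differentiable in $z$, and $h_v'(z)\to-\lambda\in(-\infty,0)$ as $(v,z)\to(0,0)$.
\item As $v\to0$, $e(v)/q(v)=\kappa+O(v^\rho)$ for some $\kappa$, and $\bE[X^2\,|\,X>q(v),V=v]=O(q(v)^2)$.
\item $m:=k^2/n\to\infty$ and $\sqrt m\,(k/n)^\rho\to\zeta\in[0,\infty)$.
\item $d_n:=k/(np_n)\to\infty$ and $\log d_n=o(\sqrt m)$.
\end{enumerate}
\end{assumption}

Condition (a) is a second-order condition of the type used by \cite{HW}, placed on the CoVaR curve. Condition (b) is a local von Mises condition, and (c) is needed only for CoES. Conditions (d) and (e) allow $np_n\to0$.

The next proposition explains why a power law is natural and compares the two versions of CoVaR. When $F_X$ is continuous, write $U=1-F_X(X)$. The tail copula, if it exists, is $R(x,y)=\lim_{t\to0}\bP(U\le tx,V\le ty)/t$, with partial derivatives $R_1$ and $R_2$.

\begin{proposition}\label{pro:structure}~
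\begin{enumerate}[label=(\roman*)]
\item Suppose that $S(b(t)x\,|\,ty)/t\to H(x,y)$ as $t\to0$, for some $b(t)>0$ and all $x,y>0$. Suppose that for each $y$ there is $x_y\in(0,\infty)$ with $H(x,y)>y$ for $x<x_y$ and $H(x,y)<y$ for $x>x_y$. Then $q$ is regularly varying at zero.
\item Suppose that $q$ is regularly varying, that $1-F_X$ is continuous and regularly varying with a negative index, and that $R$ exists with $R_1(0,1)=1$. Then, as $p\to0$,
\[
\covar^{\ge}_{X|Y}(1-p)\sim\var_X(1-p^2)\qquad\text{and}\qquad q(p)/\covar^{\ge}_{X|Y}(1-p)\to0 .
\]
\end{enumerate}
\end{proposition}

\begin{remark}
The limit laws stated by \cite{ZH} are multiples of $R_2(0,1)$, which vanishes because $R(0,\cdot)\equiv0$. We therefore neither use them nor compare our rates with theirs.
\end{remark}

\subsection{On exceedances of the CoVaR curve}

Let $V_{(1)}<\dots<V_{(n)}$ be the ordered values of $1-F_Y(Y_i)$. Let $X_{[i]}$ be the loss observed together with the $i$th largest value of $Y$. Put $r_i=2\sqrt{(\log n)/i}+2(\log n)/i$.

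\begin{lemma}\label{lem:pivot}
For any law of $(X,Y)$ there are variables $I_1,\dots,I_n$, on an enlarged probability space, such that
\[
\one\{X_{[i]}>q(V_{(i)})\}\le I_i\le\one\{X_{[i]}\ge q(V_{(i)})\}
\]
and, given $V_{(1)},\dots,V_{(n)}$, the $I_i$ are independent Bernoulli$(V_{(i)})$ variables. In particular, the law of $(I_1,\dots,I_n)$ depends on $n$ only. Moreover, the event
\[
E_n=\{|\log(nV_{(i)}/i)|\le r_i\text{ for all }i\}
\]
has probability at least $1-2/n$.
\end{lemma}

The ranks $i\le\sqrt n$ produce only $O_\bP(1)$ exceedances. We discard them, and \emph{all sums over $i$ below are restricted to $i>\sqrt n$}.

\subsection{Extrapolative estimation based on quantile regression}

Let $\hat\ell$ minimize, over all lines,
\begin{equation}\label{eq:lp}
\sum_{i\le k}\Big\{\big(\log X_{[i]}-\ell(i/n)\big)_++\frac in\,\ell(i/n)\Big\}.
\end{equation}
Up to terms free of $\ell$, this is the loss of \cite{KB} with quantile level $1-i/n$ for the $i$th observation. Minimizing it is a linear program. With $\bar m=\sum_{i\le k}i/n$, define
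\begin{gather*}
\hat q(p)=e^{\hat\ell(p)},\qquad \hat e(p)=\hat\kappa\,\hat q(p),\qquad
\hat\kappa=1+\frac1{\bar m}\sum_{i\le k}\Big(\frac{X_{[i]}}{\hat q(i/n)}-1\Big)_+,\\
\hat\lambda=\frac{m^{1/4}}{2\bar m}\sum_{i\le k}\one\big\{|\log X_{[i]}-\hat\ell(i/n)|\le m^{-1/4}\big\}.
\end{gather*}

\begin{theorem}\label{th:clt}
Under Assumption~\ref{ass}, $\hat\lambda\to\lambda$ in probability and
\[
\frac{k}{\sqrt n\,\log d_n}\left(\frac{\hat q(p_n)}{q(p_n)}-1,\ \frac{\hat e(p_n)}{e(p_n)}-1\right)^{\!\top}\xrightarrow{d}(1,1)^\top\Gamma,\qquad
\Gamma\sim N\Big(-\frac{4\rho\mu\zeta}{(2+\rho)^2},\ \frac8{\lambda^2}\Big).
\]
Condition (c) is needed only for the second coordinate.
\end{theorem}

When $\zeta=0$, this gives Wald intervals for both measures.

\begin{remark}\label{rem:serial}
Theorem~\ref{th:clt} remains true, with the same variance, if $(Y_i)$ is a stationary series whose uniform empirical process converges weakly to a continuous process, and the $X_i$ are conditionally independent given this series, with laws $S(\cdot|V_i)$.
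\end{remark}

\subsection{Finite-sample confidence bounds and their optimality}

Fix $v_0\in(0,1)$. Let $\cP(\rho,L)$ be the class of \emph{all} laws for which some line $\ell_0$ satisfies
\begin{equation}\label{eq:class}
|\log q(v)-\ell_0(v)|\le Lv^\rho,\qquad 0<v\le v_0 .
\end{equation}
No density, moment or tail copula is assumed. Two versions of $S$ that both satisfy \eqref{eq:class} have the same $\ell_0$, so their values of $\log q(p)$ differ by at most $2Lp^\rho$.

In this subsection $\rho$, $L$ and $v_0$ are known, and
\[
t=n^{-1/(2\rho+2)},\qquad \eps=t^\rho,\qquad k=nt .
\]
For a line $\ell$ with slope $\xi'$, let $B_i=|\xi'|r_i+L(e^{r_i}i/n)^\rho$ if $e^{r_i}i/n\le v_0$, and $B_i=\infty$ otherwise. For a weight function $w$, put
\begin{gather*}
I_i^-=\one\{\log X_{[i]}>\ell(i/n)+B_i\},\qquad I_i^+=\one\{\log X_{[i]}\ge\ell(i/n)-B_i\},\\
T_w(\ell)=\sum_i\max\{w(i/k)I_i^-,\,w(i/k)I_i^+\}.
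\end{gather*}
Let $c_w(\delta)$ be the $\delta$-quantile of $\sum_iw(i/k)I_i$. By Lemma~\ref{lem:pivot} it is a known number.

Write $\soft(x,s)=\sgn(x)(|x|-s)_+$. For $b>0$ and $|\mu|<L$, define
\begin{equation}\label{eq:D}
D(b,\mu)^2=\min_{c\in\mathbb R}\int_0^\infty y\,\soft\big(c+b\log(1/y)-\mu y^\rho,\ Ly^\rho\big)^2\,dy .
\end{equation}
Let $c^*$ be a minimizer and $w^*(y)=\soft(c^*+b\log(1/y)-\mu y^\rho,Ly^\rho)$. A change of scale gives
\[
D(b,0)=C_\rho\,b^{1+1/\rho}L^{-1/\rho},\qquad C_\rho^2=\min_c\int_0^\infty y\,\big(|c-\log y|-y^\rho\big)_+^2\,dy .
\]

\begin{procedure}\label{alg:ci}
Choose $b>0$, $|\mu|<L$ and $\delta_0,\delta_1\in(0,1)$.
\begin{enumerate}
\item Keep the lines with $T_w(\ell)\ge c_w(\delta_0)$ for the four weights $w=\pm\one_{(1/2,1]},\ \pm\one_{(1/8,1/4]}$.
\item Among these, keep the lines with $T_{w^*}(\ell)\ge c_{w^*}(\delta_1)$.
\item Output $\bar q(p)=\sup\exp\{\ell(p)+Lp^\rho\}$ over the remaining lines, or $0$ if there are none.
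\end{enumerate}
\end{procedure}

\begin{theorem}\label{th:ci}~
\begin{enumerate}[label=(\roman*)]
\item For every $n$, every law in $\cP(\rho,L)$ and every choice of tuning constants,
\[
\bP\big(q(p)\le\bar q(p)\text{ for all }p\le v_0\big)\ge1-\delta_1-4\delta_0-2/n .
\]
\item Let $P_0\in\cP(\rho,L')$ for some $L'<L$, and let $P_0$ satisfy Assumption~\ref{ass}(a),(b). Let $p_n=o(t)$ and $b>0$. For a statistic $\tilde q$, let $A_n(\tilde q)$ be the event
\[
\log\{\tilde q/q(p_n)\}\le b\,n^{-\rho/(2\rho+2)}\log(t/p_n).
\]
If Algorithm~\ref{alg:ci} is run with this $b$ and with the $\mu$ of $P_0$, then
\[
\liminf_nP_0\big(A_n(\bar q(p_n))\big)\ge\Phi\big(\Phi^{-1}(\delta_1)+\lambda D(b,\mu)\big).
\]
\item In the setting of (ii), fix $\delta\in(0,1)$. Let $\mathcal U_n$ be the set of all statistics $\tilde q$ with $\bP(q(p_n)\le\tilde q)\ge1-\delta$ under every law in $\cP(\rho,L)$. Then
\[
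\lim_{n\to\infty}\ \sup_{\tilde q\in\mathcal U_n}P_0\big(A_n(\tilde q)\big)=\Phi\big(\Phi^{-1}(\delta)+\lambda D(b,\mu)\big).
\]
\end{enumerate}
\end{theorem}

The algorithm never estimates $\lambda$. With the default $\mu=0$, it comes arbitrarily close to the limit in (iii) at every such $P_0$ whose remainder is $o(v^\rho)$. A wrong $\mu$ may cost tightness, but not coverage.

The construction combines several known devices. Bernoulli pivots for regression at a fixed quantile level are due to \cite{CHJ}, and the preliminary Step~1 follows \cite{BB}. Soft-thresholded weights come from \cite{SY}. The optimality statement has the form found in Gaussian models by \cite{AK}, who build on \cite{Donoho}.

\subsection{Minimax rates and the choice of threshold}

For estimation, the conditional distribution must not be flat near its quantile. Let $\cP_\Lambda(\rho,L)$ consist of the laws in $\cP(\rho,L)$ for which $\ell_0$ has slope $|\xi|\le\Lambda$ and
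\begin{equation}\label{eq:nondeg}
|h_v(z)-1|\ge|z|/\Lambda\qquad\text{for }v\le v_0,\ |z|\le1/\Lambda .
\end{equation}
Given $\gamma>0$ and a tail copula $R$, possibly zero, let $\cP^{\gamma,R}_\Lambda(\rho,L)$ be the subclass in which $\bP(X>x)=x^{-1/\gamma}$ for $x\ge1$, $Y$ is uniform on $(0,1)$, and the tail copula is $R$.

The next estimator uses none of $\rho,L,\Lambda,v_0$. It applies the principle of \cite{Lepski} to sign counts on blocks, in the spirit of \cite{DJ}.

\begin{procedure}\label{alg:ad}
Put $\omega_n=\log\log n$. For $1\le j\le\log_2\sqrt n$, let
\[
J_j=\{i:2^{j-1}\sqrt n<i\le2^j\sqrt n\},\qquad m_j=\sum_{i\in J_j}i/n,\qquad\theta_j=4\big(\sqrt{m_j\omega_n}+\omega_n\big).
\]
\begin{enumerate}
\item Say that a line $\ell$ fits block $j$ if
\begin{align*}
\#\{i\in J_j:\log X_{[i]}>\ell(i/n)+\sqrt{n\omega_n}/i\}&\le m_j+\theta_j,\\
\#\{i\in J_j:\log X_{[i]}\ge\ell(i/n)-\sqrt{n\omega_n}/i\}&\ge m_j-\theta_j .
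\end{align*}
\item Find the largest $j\ge0$ for which some line $\check\ell$ fits all of the blocks $1,\dots,j$. Output $\check q(p)=e^{\check\ell(p)}$.
\end{enumerate}
\end{procedure}

For $N>0$ and a statistic $\tilde q$, write
\[
\mathrm{Err}_{N,\rho}(\tilde q,p)=N^{\rho/(2\rho+2)}\,\frac{|\log\tilde q-\log q(p)|}{\log(1/p)} .
\]

\begin{theorem}\label{th:minimax}~
\begin{enumerate}[label=(\roman*)]
\item For all $\rho,L,\Lambda,\delta>0$ there are $C$ and an estimator $\tilde q(\cdot)$ such that, for large $n$,
\[
\sup_{\cP_\Lambda(\rho,L)}\bP\Big(\sup_{p\le n^{-1/2}}\mathrm{Err}_{n,\rho}(\tilde q(p),p)>C\Big)\le\delta .
\]
\item For all $\rho,L,\Lambda>0$ there is $C$ such that
\[
\sup_{\cP_\Lambda(\rho,L)}\bP\Big(\sup_{p\le n^{-1/2}}\mathrm{Err}_{n/\omega_n,\rho}(\check q(p),p)>C\Big)\to0 .
\]
\item Let $v_0$ be below an absolute constant, let $\gamma,L>0$ and $\Lambda\ge\max(3\gamma,1/\gamma)$, and let $R$ be any tail copula. For $\rho>0$ and $0<\rho_-<\rho_+$ there is $c>0$ such that, for large $n$ and all $p\le n^{-1/2}$,
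\begin{gather*}
\inf_{\tilde q}\ \sup_{\cP^{\gamma,R}_\Lambda(\rho,L)}\bP\big(\mathrm{Err}_{n,\rho}(\tilde q,p)\ge c\big)\ge\tfrac14,\\
\inf_{\tilde q}\ \sup_{\rho_-\le\rho'\le\rho_+}\ \sup_{\cP^{\gamma,R}_\Lambda(\rho',L)}\bP\big(\mathrm{Err}_{n/\omega_n,\rho'}(\tilde q,p)\ge c\big)\ge\tfrac14 .
\end{gather*}
\end{enumerate}
\end{theorem}

For a univariate tail index the exponent is $\rho/(2\rho+1)$ \citep{HW}. The iterated logarithm was found in that problem by \cite{CK}, whose use of Fano's inequality we follow.

\subsection{Logarithmic corrections}

Gaussian and H\"usler--Reiss models violate \eqref{eq:class} through slowly varying factors. The same idea still gives consistency. Let $\mathcal G$ be the span of $1$, $\log s$, $\sqrt s$ and $s$. For $j=1,\dots,4$, let $J_j'=\{i:n^{1-j/10}<i\le2n^{1-j/10}\}$ and $m_j'=\sum_{J_j'}i/n$. Let $z_j(g)$ be the $\lceil m_j'\rceil$th largest of the numbers $\log X_{[i]}-g(\log(n/i))$, $i\in J_j'$. Let $\hat g$ minimize $\max_j|z_j(g)|$ over $\mathcal G$ to within $1/n$.

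\begin{proposition}\label{pro:log}
Suppose that $\log q(v)=g_0(\log(1/v))+o(1)$ for some $g_0\in\mathcal G$, and that $\limsup_{v\to0}h_v(z)<1<\liminf_{v\to0}h_v(-z)$ for all $z>0$. Then, for every $C$, $\exp\{\hat g(\log(1/p))\}/q(p)\to1$ in probability, uniformly in $n^{-C}\le p\le n^{-1/2}$.
\end{proposition}

\section{Examples}\label{sec:ex}

The first three families underlie the simulations of \cite{ZH}. In each of them, Assumption~\ref{ass}(a),(b) hold and $h_v(z)=e^{-\lambda z}(1+O(v^\rho))$ uniformly in $z\ge0$. Hence (c) holds with $\kappa=\lambda/(\lambda-1)$ when $\lambda>2$. Replacing $X$ by $X_+^c$, $c>0$, multiplies $\xi$ by $c$ and divides $\lambda$ by $c$.

\begin{itemize}
\item \emph{Pareto.} If $\bP(X>x,Y>y)=(1+x+y)^{-\theta}$, then $S(x|v)=(1+xv^{1/\theta})^{-\theta-1}$ and $q(v)=v^{-1/\theta}(v^{-1/(\theta+1)}-1)$. So $\xi=1/\theta+1/(\theta+1)$, $\rho=1/(\theta+1)$ and $\lambda=\theta+1$. By contrast, $\covar^{\ge}_{X|Y}(1-v)=v^{-2/\theta}-v^{-1/\theta}$. Taking $\theta=1/2$ and $c=1/6$ gives the numbers in the introduction.

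\item \emph{Student.} With $\nu$ degrees of freedom, correlation $r\in(-1,1)$ and upper quantile function $Q_\nu$,
\[
q(v)=rQ_\nu(v)+\Big\{\frac{(1-r^2)(\nu+Q_\nu(v)^2)}{\nu+1}\Big\}^{1/2}Q_{\nu+1}(v).
\]
So $\xi=1/\nu+1/(\nu+1)$, $\rho=1/(\nu+1)$ and $\lambda=\nu+1$.

\item \emph{Logistic.} With unit Fr\'echet margins, $\theta\in(0,1)$ and $w=(y/x)^{1/\theta}$,
\[
\bP(X>x\,|\,Y=y)=1-(1+w)^{\theta-1}\exp\big[-\{(1+w)^\theta-1\}/y\big].
\]
Expanding in $w$ and $1/y$ gives $\xi=1+\theta$, $\rho=1$ and $\lambda=1/\theta$.

\item \emph{Linear model.} Let $X=\beta Y+W$ with $\beta>0$, where $Y$ and $W$ are independent Pareto variables with extreme value indices $\gamma_Y$ and $\gamma_W$. Then $q(v)=\beta v^{-\gamma_Y}+v^{-\gamma_W}$, so (a) holds. If $\gamma_W>\gamma_Y$, the pair is tail independent and $\lambda=1/\gamma_W$. If $\gamma_W=\gamma_Y$, it is tail dependent and $\lambda=(1+\beta)/\gamma_W$. If $\gamma_W<\gamma_Y$, then (b) fails, but \eqref{eq:class} and \eqref{eq:nondeg} hold.

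\item \emph{Logarithmic corrections.} Put $s=\log(1/v)$ and $c=r+\sqrt{1-r^2}$, where $0\le r<1$. Up to a constant and $o(1)$, $\log q(v)$ equals $\frac12\log s$ for the standard bivariate normal law with correlation $r$. It equals $\gamma c^2s+\frac\gamma2(1-c^2)\log s$ for its copula with a Pareto margin of index $\gamma$. It equals $s+\sigma\sqrt{2s}$ for the H\"usler--Reiss law with unit Fr\'echet margins and variogram $\sigma^2$. For $z\ne0$, $h_v(z)$ tends to $\exp\{-z/(\gamma c\sqrt{1-r^2})\}$ in the second case, and to $0$ or $\infty$ in the other two. Proposition~\ref{pro:log} applies to all three.
\end{itemize}

\section{Conclusion}\label{sec:con}

When the CoVaR curve is close to a power law, the zero-probability event in its definition need not be replaced by an exceedance. Fitting the curve as a whole leads, under the conditions above, to asymptotic normality, finite-sample confidence bounds and optimal rates.

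The optimality results concern CoVaR only, and the finite-sample bound needs $\rho$, $L$ and $v_0$. With logarithmic corrections we have proved only consistency. Serial dependence is covered only as in Remark~\ref{rem:serial}, and we have not studied the methods numerically.

\appendix
\section{Supplementary Material: Proofs}

\subsection{Proofs of Proposition~\ref{pro:structure} and Lemma~\ref{lem:pivot}}

\begin{proof}[Proof of Proposition~\ref{pro:structure}]
(i) By the definition of $q$, we have $q(ty)/b(t)\to x_y$. Hence $q(ty)/q(t)$ has a positive finite limit for every $y>0$. A measurable function with this property is regularly varying \citep[Theorem 1.4.1]{BGT}.

(ii) By homogeneity, $R(1,M)\to R_1(0,1)=1$ as $M\to\infty$. For fixed $K,M>0$ and small $p$,
\[
\bP(U\le Kp^2,V>p/2)\le\bP(U\le Kp^2,V>MKp^2)=Kp^2\{1-R(1,M)+o(1)\}.
\]
So the left side is $o(p^2)$ for each $K$, and $\bP(U\le Kp^2\,|\,V\le p)\sim Kp$. Taking $K$ close to one on either side, and using the regular variation of $\var_X$, gives the first claim.

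If the second claim fails, then $q(p)\ge c\var_X(1-p^2)$ along a sequence, with $c>0$. Regular variation is locally uniform. Hence, for some $K$, we have $q(v)\ge\var_X(1-Kp^2)$ for all $v\in[p/2,p]$ along this sequence. Then $\bP(U\le Kp^2,V>p/2)\ge\int_{p/2}^pv\,dv=3p^2/8$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pivot}]
Given the $V_{(i)}$, the $X_{[i]}$ are independent with laws $S(\cdot|V_{(i)})$. Since $S(q(v)|v)\le v\le S(q(v)-|v)$, independent randomization on the events $\{X_{[i]}=q(V_{(i)})\}$ yields the $I_i$.

Chernoff's bounds for the binomial law give
\[
\bP(V_{(i)}<e^{-r}i/n)\le e^{-i(r-1+e^{-r})},\qquad \bP(V_{(i)}>e^{r}i/n)\le e^{-i(e^r-1-r)} .
\]
Write $r_i=s+s^2/2$ with $s^2=4(\log n)/i$. As $e^{-s-s^2/2}\ge1-s$ and $e^r-1-r\ge r^2/2$, both bounds are at most $e^{-is^2/2}=n^{-2}$ at $r=r_i$. Now sum over $i$.
\end{proof}

\subsection{A linearization lemma}

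From now on, conditional moments are taken given $V_{(1)},\dots,V_{(n)}$ and on the event $E_n$. Put
\[
Z_i=\log X_{[i]}-\log q(V_{(i)}),\qquad \Delta_i=\log q(V_{(i)})-\ell_0(i/n).
\]
Let $k$ be real and $t=k/n$. Suppose that $m=k^2/n\to\infty$ and $t\log n\to0$, as is the case under Assumption~\ref{ass}(d). Write $y_i=i/k$ and $G(y)=1+|\log y|$, and fix $M$. Uniformly in $\sqrt n<i\le Mk$ we have $y_i>m^{-1/2}$ and
\begin{equation}\label{eq:rank}
r_i=o(\sqrt n/i),\qquad V_{(i)}-i/n=o(n^{-1/2})\ \text{ on }E_n .
\end{equation}
In particular $\max r_i\to0$ and $\sum_{i\le Mk}(i/n)r_i=o(\sqrt m)$. If $y\varphi(y)$ is bounded and a.e.\ continuous on $(0,M]$, then
\begin{equation}\label{eq:riemann}
\frac1m\sum_{i\le Mk}\frac in\varphi(y_i)=\frac1k\sum_{i\le Mk}y_i\varphi(y_i)\to\int_0^My\varphi(y)\,dy .
\end{equation}
Under Assumption~\ref{ass}(a),(d), on $E_n$ and uniformly in the same range,
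\begin{equation}\label{eq:bias}
|\sqrt m\,\Delta_i-\mu\zeta y_i^\rho|\le|\xi|\sqrt m\,r_i+o(1).
\end{equation}

\begin{lemma}\label{lem:lin}
Let $w$ vanish outside $(0,M]$. Let $|w|$ and $|g|$ be bounded on $(0,M]$ by a multiple of $G$, and let $w$ and $wg$ be a.e.\ continuous.
\begin{enumerate}[label=(\roman*)]
\item $m^{-1/2}\sum_iw(y_i)(I_i-i/n)\xrightarrow{d}N(0,\int yw^2)$.
\item Suppose that Assumption~\ref{ass}(b) holds, and fix $\eta,K>0$. Uniformly over all numbers $z_i$ with $|\sqrt m\,z_i-g(y_i)|\le\eta G(y_i)+K\sqrt m\,r_i$ for $y_i\le M$, and all $H_i$ with $\one\{Z_i>z_i\}\le H_i\le\one\{Z_i\ge z_i\}$,
\[
\Big|m^{-1/2}\sum_iw(y_i)(H_i-I_i)+\lambda\int ywg\Big|\le\lambda\eta\int y|w|G+o_\bP(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:rank}, replacing $i/n$ by $V_{(i)}$ changes the expression by $o(k/\sqrt{nm})=o(1)$. The conditional variance tends to $\int yw^2$ by \eqref{eq:riemann}. The summands are conditionally independent and bounded by $O(m^{-1/2}\log m)$, so Lindeberg's theorem applies.

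(ii) Consider the deterministic thresholds
\[
z_i^\pm=m^{-1/2}g(y_i)\pm\sgn(w(y_i))\{\eta m^{-1/2}G(y_i)+Kr_i\}.
\]
They tend to zero uniformly. By (b), the $Z_i$ have no atoms near zero, so $I_i=\one\{Z_i>0\}$ almost surely. By monotonicity, the sum in question lies between the two sums obtained with $H_i=\one\{Z_i>z_i^\pm\}$.

The variables $\one\{Z_i>z_i^\pm\}-I_i$ are conditionally independent. Their means are
\[
V_{(i)}\{h_{V_{(i)}}(z_i^\pm)-1\}=-(\lambda+o(1))(i/n)z_i^\pm
\]
uniformly in $i$, and their second moments are the absolute values of these means. By \eqref{eq:rank} and \eqref{eq:riemann}, the two normalized sums have conditional means tending to $-\lambda\int ywg\mp\lambda\eta\int y|w|G$. Their conditional variances are $O(\max|z_i^\pm|)=o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:clt}}

\emph{CoVaR.} Let $x(y)=(1,\log(1/y)-1/2)^\top$. Parametrize lines as $\ell_u(v)=\ell_0(v)+m^{-1/2}x(v/t)^\top u$, $u\in\mathbb R^2$. The objective \eqref{eq:lp} is a convex function $F_n(u)$ with subgradient
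\[
\Psi_n(u)=m^{-1/2}\sum_{i\le k}x(y_i)\big(i/n-\one\{Z_i>m^{-1/2}x(y_i)^\top u-\Delta_i\}\big).
\]
By \eqref{eq:bias} and Lemma~\ref{lem:lin} with arbitrarily small $\eta$, for each $u$,
\[
\Psi_n(u)=-W_n+\lambda(\Sigma u-\mu\zeta\beta)+o_\bP(1),\qquad W_n=m^{-1/2}\sum_{i\le k}x(y_i)(I_i-i/n)\xrightarrow{d}N(0,\Sigma).
\]
Here $\Sigma=\int_0^1yxx^\top dy=\mathrm{diag}(1/2,1/8)$, and $\beta=\int_0^1y^{1+\rho}x\,dy$ has second coordinate $-\rho/\{2(2+\rho)^2\}$.

The map $s\mapsto u^\top\Psi_n(su)$ is monotone, so its expansion is uniform on $[0,1]$. Integrating it gives
\[
F_n(u)-F_n(0)=\tfrac12\lambda u^\top\Sigma u-u^\top(W_n+\lambda\mu\zeta\beta)+o_\bP(1).
\]
If convex functions equal, pointwise up to $o_\bP(1)$, a fixed positive definite quadratic plus a tight linear term, then their minimizers exist with probability tending to one and are within $o_\bP(1)$ of the minimizer of that approximation \citep{HP}. Thus
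\[
\hat u=\Sigma^{-1}(W_n/\lambda+\mu\zeta\beta)+o_\bP(1),\qquad\hat u_2\xrightarrow{d}\Gamma .
\]
Since $\sqrt m\,p_n^\rho\to0$,
\[
\sqrt m\,\log\{\hat q(p_n)/q(p_n)\}=\hat u_1+\hat u_2(\log d_n-1/2)+o(1).
\]
Together with (e), this proves the claim for the first coordinate.

\emph{The estimator $\hat\lambda$.} Let $D_i=\hat\ell(i/n)-\log q(V_{(i)})$. If $K$ is large, then with probability arbitrarily close to one
\[
|D_i|\le\bar D_i:=K\{m^{-1/2}G(y_i)+r_i\}\qquad\text{for all }\sqrt n<i\le k .
\]
We have $\max\bar D_i\to0$, $\sum(i/n)\bar D_i=O(\sqrt m)$ and $\bar m\sim m/2$. The count in $\hat\lambda$ then lies between the two counts $\#\{i:|Z_i|\le m^{-1/4}\pm\bar D_i\}$. By (b), these have conditional means $(2\lambda+o(1))m^{-1/4}\bar m+O(\sqrt m)$. Their variances are no larger than their means, so $\hat\lambda\to\lambda$ in probability.

\emph{CoES.} For large $n$,
\[
|(e^{Z_i-D_i}-1)_+-(e^{Z_i}-1)_+|\le2\bar D_ie^{Z_i}\one\{Z_i>-\bar D_i\}.
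\]
By (b) and (c), the right side has conditional mean $O(\bar D_i\,i/n)$, so its sum is $O_\bP(\sqrt m)$. By (c), (d) and \eqref{eq:rank}, $\sum_{i\le k}(e^{Z_i}-1)_+$ has conditional variance $O(m)$ and conditional mean
\[
\sum_{i\le k}V_{(i)}\{\kappa-1+O(t^\rho)\}=\bar m(\kappa-1)+O(\sqrt m).
\]
Hence $\hat\kappa-\kappa=O_\bP(m^{-1/2})$. Also $e(p_n)/q(p_n)-\kappa=o(m^{-1/2})$. As $\log d_n\to\infty$, the two coordinates differ by $o_\bP(1)$. \qed

\medskip
For Remark~\ref{rem:serial}, note that the proof used only conditional independence and \eqref{eq:rank}. Under the stated hypothesis, the uniform quantile process also converges to a continuous process that vanishes at zero. Therefore $\max_{i\le k}|V_{(i)}-i/n|=o_\bP(n^{-1/2})$. It suffices to redefine $E_n$ using the ranks $\sqrt n<i\le k$ and $r_i=\eta_n\sqrt n/i$, where $\eta_n\to0$ slowly enough.

\subsection{Proof of Theorem~\ref{th:ci}}

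\emph{Part (i).} On $E_n$, the line $\ell_0$ in \eqref{eq:class} satisfies $|\Delta_i|\le B_i$ whenever $B_i<\infty$. So $I_i^-\le I_i\le I_i^+$ for all $i$, and $T_w(\ell_0)\ge\sum w(y_i)I_i$ for every $w$. Hence $\ell_0$ survives with probability at least $1-\delta_1-4\delta_0-2/n$. When it does, $q(p)\le\bar q(p)$ for all $p\le v_0$.

\emph{Part (ii).} Here $\eps=m^{-1/2}$, so (d) holds with $\zeta=1$. Also $|\mu|\le L'<L$. Write $w=w^*$ and $D=D(b,\mu)$. The function $w$ is continuous, has bounded support, is $O(G)$, and is non-zero near $0$. The integral in \eqref{eq:D} is convex, differentiable and coercive in $c$, and its first-order condition is $\int yw=0$.

Put $J=\int yw\log(1/y)$ and
\[
g_u(y)=u_1+u_2\log(1/y)-\mu y^\rho-\sgn(w(y))Ly^\rho .
\]
At $u=(c^*,b)$ we have $wg_u=w^2$. It follows that
\begin{equation}\label{eq:id}
bJ=D^2+\int y^{1+\rho}(\mu w+L|w|)>0,\qquad \int ywg_u=D^2+(u_2-b)J .
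\end{equation}
Parametrize lines as $\ell_u(v)=\ell_0(v)+\eps\{u_1+u_2\log(t/v)\}$, and fix $\eta>0$.

We first show that Step~1 confines $u$ to a bounded set. By Lemma~\ref{lem:lin}(i), each of the five weights $\tilde w$ satisfies
\[
c_{\tilde w}(\delta)=\sum_i\tilde w(y_i)\frac in+\sqrt m\,\Big\{\Big(\int y\tilde w^2\Big)^{1/2}\Phi^{-1}(\delta)+o(1)\Big\}.
\]
Apply Lemma~\ref{lem:lin}(ii) with the constant functions $g=\pm K$. If $K$ is large, then with probability at least $1-\eta$ for large $n$, both intervals $A\in\{(1/2,1],(1/8,1/4]\}$ satisfy
\[
\sum_{y_i\in A}\one\{Z_i\ge K\eps\}<c_{\one_A}(\delta_0),\qquad-\sum_{y_i\in A}\one\{Z_i>-K\eps\}<c_{-\one_A}(\delta_0).
\]
On this event, a line that survives Step~1 has $(\ell_u-\ell_0)(i/n)<K\eps+B_i+\Delta_i$ for some $y_i\in A$. It also has $(\ell_u-\ell_0)(i/n)>-K\eps-B_i+\Delta_i$ for some $y_i\in A$. On $A$ we have $r_i=o(\eps)$, so on $E_n$, $B_i+|\Delta_i|\le\eps\{3L+o(1)|u_2|\}$. By continuity, each of the two intervals contains a point $y$ with
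\[
|u_1+u_2\log(1/y)|\le K+3L+o(1)|u_2| .
\]
The logarithms of the two points differ by at least $\log2$. Hence $|u|\le K_1$ for a constant $K_1$.

Next consider Step~2. The indicator that multiplies $w(y_i)$ in $T_w(\ell_u)$ compares $Z_i$ with
\[
\eps\{u_1+u_2\log(1/y_i)\}-\Delta_i-\sgn(w(y_i))B_i .
\]
Apply Lemma~\ref{lem:lin}(ii) with $g=g_u$, for $u$ in a finite net of arbitrarily small mesh. By \eqref{eq:bias} and \eqref{eq:id}, uniformly in $|u|\le K_1$,
\[
m^{-1/2}\{T_w(\ell_u)-c_w(\delta_1)\}=D\{N_n-\Phi^{-1}(\delta_1)\}-\lambda\{D^2+(u_2-b)J\}+o_\bP(1).
\]
Here $N_n\xrightarrow{d}N(0,1)$ does not depend on $u$. Since $J>0$, all surviving lines have $|u|\le K_1$ and $u_2<b-\eta$, with asymptotic probability at least
\[
\Phi\big(\Phi^{-1}(\delta_1)+\lambda D-\lambda\eta J/D\big)-\eta .
\]
In that case
\[
\log\{\bar q(p_n)/q(p_n)\}\le\eps\{K_1+(b-\eta)\log(t/p_n)\}+2Lp_n^\rho\le b\eps\log(t/p_n)
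\]
for large $n$. Let $\eta\to0$.

\emph{Part (iii).} If $\delta_1+4\delta_0<\delta$, then $\bar q(p_n)\in\mathcal U_n$ for large $n$. Letting $\delta_1\uparrow\delta$ in (ii) shows that the lower limit is at least the stated value.

For the converse, fix $b'>b$ and put $g(y)=c^*+b'\log(1/y)$. Define
\[
\psi(v)=\soft\big(\ell_0(v)+\eps g(v/t)-\log q(v),\ Lv^\rho\big)\,\one\{v\le v_0\},\qquad q_1=qe^{\psi}.
\]
On $(0,v_0]$, $\log q_1$ is within $Lv^\rho$ of the line $\ell_0(v)+\eps g(v/t)$. Since $P_0\in\cP(\rho,L')$, we have $|\psi(v)|\le\eps|g(v/t)|$, and $\psi$ vanishes beyond $Mt$ for some fixed $M$. By (a),
\[
\psi(ty)/\eps\to w_1(y):=\soft(g(y)-\mu y^\rho,Ly^\rho).
\]

We build a law $P_1$ with the same $F_Y$ and with CoVaR curve $q_1$. For $v\le n^{-2}$, multiply $X$ by $e^{\psi(v)}$. For $n^{-2}<v\le Mt$, put $\pi=S(q_1(v)|v)=vh_v(\psi(v))$ and multiply the conditional law by the density $1+\chi$, where
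\[
\chi(x,v)=\frac{(v-\pi)(\one\{x>q_1(v)\}-\pi)}{\pi(1-\pi)} .
\]
Elsewhere set $\chi=0$. On the second range $\psi=O(\eps\log n)\to0$, so by (b) the function $h_v$ is strictly decreasing near $\psi(v)$. The new survival function therefore equals $v$ at $q_1(v)$ and exceeds $v$ to the left of it. Hence $P_1\in\cP(\rho,L)$.

For large $n$ we have $\psi(p_n)=\eps\{b'\log(t/p_n)+O(1)\}>b\eps\log(t/p_n)$. So $A_n(\tilde q)\subset\{\tilde q<q_1(p_n)\}$, and $P_1(A_n(\tilde q))\le\delta$ for every $\tilde q\in\mathcal U_n$.

The law of a sample from $P_1$ is within $1/n$ in total variation of that of a sample from $(1+\chi)P_0$. Under $P_0$ we have $\bE\chi=0$ and $\sup|\chi|\to0$. By (b), $nt^2\eps^2=1$ and dominated convergence,
\[
n\bE\chi^2=n\int_{n^{-2}}^{Mt}\frac{(v-\pi)^2}{\pi(1-\pi)}\,dv\to\lambda^2\int yw_1^2=:\sigma^2 .
\]
Thus the log likelihood ratio $\sum_{j=1}^n\log(1+\chi(X_j,V_j))$ tends in law to $N(-\sigma^2/2,\sigma^2)$ under $P_0$. By Le Cam's third lemma it tends to $N(\sigma^2/2,\sigma^2)$ under the alternative. The Neyman--Pearson lemma now gives
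\[
\limsup_n\sup_{\tilde q\in\mathcal U_n}P_0(A_n(\tilde q))\le\Phi(\Phi^{-1}(\delta)+\sigma).
\]
Finally, $\sigma\to\lambda D$ as $b'\downarrow b$. \qed

\subsection{Proof of Theorem~\ref{th:minimax}}

\emph{Part (ii).} All bounds in this part are uniform over $\cP_\Lambda(\rho,L)$. Put $t=(\omega_n/n)^{1/(2\rho+2)}$ and $\eps=t^\rho$, so that $nt^2\eps^2=\omega_n$. Fix $c\in(0,1]$ with $4Lc^{1+\rho}\le1$. Let $j^*$ be the largest $j$ with $2^j\sqrt n\le cnt$. By \eqref{eq:rank}, on $E_n$ and for $\sqrt n<i\le cnt$,
\[
\frac{i}{\sqrt n}|\Delta_i|\le o(1)+2L\sqrt n\,(ct)^{1+\rho}\le\sqrt{\omega_n}.
\]
So for $\ell=\ell_0$ and $j\le j^*$, the two counts in Algorithm~\ref{alg:ad} enclose $\sum_{J_j}I_i$. This sum has conditional mean $\tilde m_j=\sum_{J_j}V_{(i)}=m_j+o(\sqrt{m_j})$. By Bernstein's inequality, it is within $2\sqrt{\tilde m_j\omega_n}+2\omega_n$ of $\tilde m_j$, except with probability $2e^{-2\omega_n}=2/\log^2n$. There are $O(\log n)$ blocks. Hence, with probability tending to one, $\ell_0$ fits blocks $1,\dots,j^*$, and then so does $\check\ell$.

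Let $j\in\{j^*-2,j^*\}$. Then $m_j\asymp\omega_n/\eps^2$ and $\theta_j=O(\eps m_j)$. On $J_j$, both $\Delta_i$ and $\sqrt{n\omega_n}/i$ are $O(\eps)$. By \eqref{eq:nondeg}, the conditional probability of $\{Z_i\ge K\eps\}$ is at most $V_{(i)}(1-K\eps/\Lambda)$. That of $\{Z_i>-K\eps\}$ is at least $V_{(i)}(1+K\eps/\Lambda)$. Compare with Bernoulli variables having exactly these probabilities, and use Chebyshev's inequality. For a large constant $K$ this gives
\[
\#\{i\in J_j:Z_i\ge K\eps\}<m_j-\theta_j,\qquad\#\{i\in J_j:Z_i>-K\eps\}>m_j+\theta_j,
\]
except with probability $O(1/\omega_n)$.

For a suitable constant $K'$, a line that fits block $j$ therefore cannot lie above $\ell_0+K'\eps$ on the whole block, nor below $\ell_0-K'\eps$. So $|\check\ell-\ell_0|\le K'\eps$ at two points of order $t$ whose ratio is at least $2$. As $\check\ell-\ell_0$ is a line, $|\check\ell(p)-\ell_0(p)|\le C\eps\log(1/p)$ for all $p\le n^{-1/2}$. The remainder $Lp^\rho$ is at most $L\eps$.

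\emph{Part (i).} Replace $\omega_n$ by a large constant $\omega$, and take any line that fits the two blocks $j^*-2$ and $j^*$. The argument above applies, and the failure probability is at most $4e^{-2\omega}+O(1/\omega)+o(1)$.

\emph{Part (iii), construction.} For $0\le\eps\le1/10$ and $0<t\le v_0$, let $f(v)=\eps\,(\log(t/v))_+$. We construct a copula $C_f$ for $(U,V)$ as a sum of four measures. The first carries the tail copula, the second carries the CoVaR curve, and the other two restore the margins.

The function $R$ is the distribution function of a measure $\nu$ on $(0,\infty)^2$. This measure is homogeneous of degree one, and its margins are at most Lebesgue measure. Let $\mathsf U$ be the uniform law on $(v_0,1)$, and assume $v_0\le e^{-4}$.
\begin{enumerate}
\item The first measure is $(1-u^{1/5})(1-2v)\,\one\{v^{5/4}\le u\le v_0,\ v\le v_0\}\,\nu(du,dv)$.
\item The second gives $v\in(0,v_0]$ the density $2v$ and sets $u=v^{3/2}e^{-f(v)+N}$, with $N$ standard normal. If $u>v_0$, then $u$ is redrawn from $\mathsf U$. Let $s_f$ be the density of its $u$-margin.
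\item The third completes the $v$-density to one on $(0,v_0]$ and draws $u$ from $\mathsf U$. Like the first, it does not depend on $f$.
\item The fourth is $\alpha_f(u)\,du\,\mathsf U(dv)$, where $1-\alpha_f$ is the $u$-density on $(0,1)$ of the first three together.
\end{enumerate}

We check that $\alpha_f\ge0$. The normal density at $x$ is at most $Ce^{6x/5}$, and $e^{f(v)}\le v^{-1/10}$. So for $u\le v_0$,
\[
s_f(u)\le\int_0^{v_0}\frac{2v}{u}\,C\,(uv^{-8/5})^{6/5}\,dv=C'v_0^{2/25}u^{1/5}\le\tfrac12u^{1/5},
\]
provided that $v_0$ is below an absolute constant. The first measure has $u$-density at most $1-u^{1/5}$, so $\alpha_f\ge u^{1/5}/2$ on $(0,v_0]$. On $(v_0,1)$, the first three measures have a constant $u$-density, at most $v_0/(1-v_0)\le1/2$. Hence $C_f$ is a copula, and
\begin{equation}\label{eq:alpha}
\alpha_f-\alpha_0=s_0-s_f,\qquad\alpha_0\ge\max(s_0,s_f).
\end{equation}

Only the first two measures charge $(0,sx]\times(0,sy]$ for small $s$. The second contributes $O(s^2)$. The first contributes $s\{R(x,y)+o(1)\}$, by homogeneity and dominated convergence. So $C_f$ has tail copula $R$.

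Put $X=U^{-\gamma}$ and $Y=1-V$. Given $V=v\le v_0$, only the second measure charges $\{u<v^{5/4}\}$, and $ev^{3/2}\le v^{5/4}$. Therefore
\[
\log q(v)=\tfrac32\gamma\log(1/v)+\gamma f(v),\qquad h_v(z)=2\Phi(-z/\gamma)\quad(z\ge-\gamma).
\]
The function $\gamma f$ differs from the line $\gamma\eps\log(t/v)$ by at most $\gamma\eps(v/t)^\rho/\rho$. So the law belongs to $\cP_\Lambda^{\gamma,R}(\rho,L)$ whenever $\eps\le L\rho t^\rho/\gamma$.

\emph{Part (iii), divergence.} Before the redrawing, the second measures for $f$ and for $0$ have Kullback--Leibler divergence $\int vf^2\,dv=\eps^2t^2/4$. Redrawing, taking a margin and adding a common measure do not increase it. This bounds the contribution of $\{v\le v_0\}$, and it also bounds $\KL(s_f,s_0)$. By \eqref{eq:alpha}, the contribution of $\{v>v_0\}$ is at most
\[
\int\frac{(s_f-s_0)^2}{\alpha_0}\le4\int(\sqrt{s_f}-\sqrt{s_0})^2\le4\KL(s_f,s_0).
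\]
Hence
\begin{equation}\label{eq:kl}
\KL(C_f,C_0)\le\tfrac54\eps^2t^2 .
\end{equation}

\emph{Part (iii), known $\rho$.} Take $t=n^{-1/(2\rho+2)}$ and $\eps=c_0t^\rho$, with $c_0=\min(1/2,L\rho/\gamma)$. By \eqref{eq:kl} and Pinsker's inequality, the samples from $C_f$ and $C_0$ are within $1/2$ in total variation. For $p\le n^{-1/2}$, their values of $\log q(p)$ differ by
\begin{equation}\label{eq:sep}
\Theta=\gamma\eps\log(t/p),\qquad\frac{\rho}{\rho+1}\le\frac{\Theta}{\gamma\eps\log(1/p)}\le1 .
\end{equation}
Under one of the two laws, any estimator errs by at least $\Theta/2$ with probability at least $1/4$.

\emph{Part (iii), unknown $\rho$.} For $\rho\in[\rho_-,\rho_+]$, take $t=(\omega_n/n)^{1/(2\rho+2)}$ and $\eps=c_0t^\rho$, with $c_0=\min(1/2,L\rho_-/\gamma)$. Then \eqref{eq:sep} still holds. As $\rho$ varies, $\log\eps$ sweeps an interval whose length is of order $\log n$. We can therefore choose $N\ge c_1\log n$ values of $\rho$ whose separations satisfy $\Theta_{j+1}\le\Theta_j/4$.

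The intervals $[\Theta_j/2,3\Theta_j/2]$ are disjoint. Hence so are the events that a given estimator is within $\Theta_j/2$ of the $j$th value of $\log q(p)$. By Fano's inequality and \eqref{eq:kl}, the average of their probabilities, each under its own law, is at most
\[
\frac{\frac54c_0^2\,\omega_n+\log2}{\log N}\le\frac5{16}+o(1).
\]
This proves the second inequality. \qed

\subsection{Proof of Proposition~\ref{pro:log}}

On $E_n$ we have $V_{(i)}\sim i/n$ and $\log q(V_{(i)})-g_0(\log(n/i))\to0$, uniformly over the four blocks. Also $m_j'\to\infty$. For each $z>0$, the hypothesis on $h_v$ and Chebyshev's inequality give
\[
\#\{i\in J_j':Z_i>z\}<\lceil m_j'\rceil\le\#\{i\in J_j':Z_i>-z\}
\]
with probability tending to one. So $z_j(g_0)=o_\bP(1)$ for each $j$, and hence $z_j(\hat g)=o_\bP(1)$.

The difference $z_j(g_0)-z_j(\hat g)$ lies between the least and the greatest value of $\hat g-g_0$ on the block. So there are points $x_j\to j/10$ at which the function $\varphi_n(x)=(\hat g-g_0)(x\log n)$ is $o_\bP(1)$. The space $\mathcal G$ is invariant under changes of scale, so $\varphi_n\in\mathcal G$.

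For $\varphi\in\mathcal G$, the function $x\varphi'(x)$ is a quadratic in $\sqrt x$. By Rolle's theorem, a non-zero $\varphi$ has at most three zeros. The interpolation matrix at the four points $j/10$ is thus invertible, and the coefficients of $\varphi_n$ are $o_\bP(1)$. Hence $\varphi_n\to0$ in probability, uniformly on $[1/2,C]$. \qed

\end{document}
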